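# Hardness of $L_1$ Sensitivity with One Anchor Query

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The noise that the Laplace mechanism adds to a set of range count queries is governed by their $L_1$ sensitivity. Xiao and Tao proved that comparing this quantity with a threshold is NP-hard when the number of attributes is part of the input. We give a proof of a few lines, directly from satisfiability. It uses one query per clause and a single *anchor* query, and it needs no counting argument. It also shows that the problem stays hard when each attribute has three values, one known tuple satisfies all the queries, and the only question is whether replacing a tuple can change every answer. A separate short argument covers binary attributes with two equality predicates per query.

## 1. INTRODUCTION

A hospital that publishes statistics about its patients needs to know how much one patient can influence them. Suppose that it holds the table $T$ shown in Table 1 and receives two queries:

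$q$: SELECT COUNT(\*) FROM $T$ WHERE *Age* $\in [30, 50]$

$q'$: SELECT COUNT(\*) FROM $T$ WHERE *Age* $\in [40, 70]$ AND *Stay* $\in [5, 10]$

| Name | Age | Stay |
|---|---|---|
| Ines | 45 | 7 |
| Jonas | 33 | 2 |
| Kemal | 68 | 9 |

**Table 1: Patient records**

Both answers are 2. If the record of Ines is replaced by $(20, 1)$, both drop to 1, for a total change of 2. The largest total change that one replacement can cause, over all tables, is the $L_1$ *sensitivity* of the queries. It determines how much Laplace noise is needed for $\epsilon$-differential privacy [4]. The main complexity result of Xiao and Tao [10, Lemma 1] is that deciding whether the sensitivity exceeds a threshold is NP-hard.

### 1.1 Motivation

Sensitivity is a maximum over *two* tuples, the old one and the new one, whereas a formula asks for *one* assignment. Xiao and Tao bridge this gap by encoding the assignment twice. They start from MAX-2-SAT, list the three ways of satisfying each clause, and repeat the list on a second copy of the truth values. This gives six queries per clause. To recover an assignment, they select the tuple that accounts for at least half of the total change, and decode it by cases.

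Smith et al. [9] later gave a reduction from MAX-CUT for a related quantity, the largest number of queries that one tuple can satisfy. Both reductions start from an optimization problem whose own hardness requires further gadgets [5].

These steps can be avoided. A query that accepts exactly one tuple changes its answer only if that tuple is the old one or the new one. Hence, if we ask for *every* answer to change, one such query fixes one of the two tuples. Only one unknown tuple remains, and it can serve as the assignment.

### 1.2 Contributions

We turn this observation into a complete proof of the result of Xiao and Tao (Theorem 2). The only outside fact it uses is that satisfiability of CNF formulas (SAT) is NP-hard [2]. Table 2 compares the two proofs.

| | Xiao and Tao [10] | Theorem 2 |
|---|---|---|
| Starting problem | MAX-2-SAT | SAT |
| Queries for $m$ clauses | $6m$ | at most $m+1$ |
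| Values per attribute | 4 | 3 |
| Tuples encoding the assignment | 2 | 1 |
| Recovering the assignment | averaging, then cases | read from the tuple |
| Attributes restricted by a query | 2 | up to all |

**Table 2: The two reductions**

The new proof also gives hardness for queries that share a common tuple. On such queries the quantity studied in [9] is trivial.

The statement in [10] does not limit the number of attributes that a query restricts, but its hard instances restrict only two. So that this feature is not lost, we recover it by a separate short argument (Lemma 1), on which Theorem 2 does not depend.

Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 treats queries with two predicates. Section 5 discusses earlier work, and Section 6 concludes.

## 2. PRELIMINARIES

We work in the model of [10]. A schema consists of attributes $A_1, \dots, A_d$, each with a finite ordered domain. A *tuple* $t$ has a value $t[A_i]$ in each domain, and a *table* is a finite collection of tuples. A *query* $q$ is a conjunction of range predicates $A_i \in [x_i, y_i]$, and leaves unmentioned attributes unrestricted. Its answer $q(T)$ is the number of tuples of the table $T$ that satisfy it. From now on we write only the WHERE condition of a query. As in [10], the schema, and in particular $d$, is part of the input.

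DEFINITION 1 ($L_1$ SENSITIVITY [4, 10]). Two tables are *siblings* if one is obtained from the other by replacing a single tuple. For a set $Q$ of queries,

$$S_{L1}(Q) = \max_{\text{siblings } T,\,T'} \ \sum_{q \in Q} \big|q(T) - q(T')\big|. \qquad \square$$

DEFINITION 2 (SEPARATION). A query *separates* two tuples if exactly one of them satisfies it. □

Replacing $t$ by $t'$ changes the answer of $q$ by one if $q$ separates $t$ and $t'$, and by zero otherwise. Any two distinct tuples can occur in such a replacement. Therefore

$$S_{L1}(Q) = \max_{t,\,t'} \ \big|\{q \in Q : q \text{ separates } t \text{ and } t'\}\big|. \tag{1}$$

The remaining notions are needed only for Corollary 1. The *Laplace mechanism* with magnitude $\lambda > 0$ answers a fixed set $Q$ by adding to each $q(T)$ an independent noise with density $\frac{1}{2\lambda}e^{-|x|/\lambda}$. Let $f_T$ be the joint density of its answers.

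DEFINITION 3 ($\epsilon$-DIFFERENTIAL PRIVACY [4]). The mechanism is *$\epsilon$-differentially private* if $f_T(r) \le e^{\epsilon} f_{T'}(r)$ for all siblings $T, T'$ and all answer vectors $r$. □

THEOREM 1 ([4], IN THE FORM STATED IN [10]). *The Laplace mechanism for $Q$ with magnitude $\lambda$ is $\epsilon$-differentially private exactly when $S_{L1}(Q) \le \epsilon\lambda$.*

The standard proof is recalled in the appendix.

## 3. THE ANCHOR APPROACH

Section 3.1 contains the whole hardness proof. Section 3.2 derives its consequences.

### 3.1 Reduction from Satisfiability

THEOREM 2. *Given a schema, a set $Q$ of queries and a threshold $\tau$, it is NP-hard to decide whether $S_{L1}(Q) > \tau$. This holds even if every domain is $\{-1, 0, 1\}$, the all-zero tuple $\mathbf{0}$ satisfies every query, and $\tau = |Q| - 1$.*

PROOF. Let $F$ be a CNF formula on variables $v_1, \dots, v_n$, where $n \ge 1$. Take attributes $A_1, \dots, A_n$, and read the values $1$, $-1$, $0$ of $A_i$ as saying that $v_i$ is true, false, or unassigned. Let $Q$ consist of the *anchor* $q_0$ and one query $q_c$ for each clause $c$:

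$q_0$: $\ A_i \in [0, 0]$ for every $i$;

$q_c$: $\ A_i \in [-1, 0]$ for every literal $v_i$ of $c$, and $A_i \in [0, 1]$ for every literal $\neg v_i$ of $c$.

In words, $q_c$ says that no literal of $c$ has been made true. The construction takes polynomial time, and $\mathbf{0}$ satisfies every query. By Equation 1, $S_{L1}(Q) > |Q| - 1$ means that some two tuples are separated by all the queries. We show that this happens if and only if $F$ is satisfiable.

*The "if" direction.* A satisfying assignment $t \in \{-1, 1\}^n$ violates $q_0$ and every $q_c$. Hence all the queries separate $t$ and $\mathbf{0}$.

*The "only-if" direction.* Suppose that all the queries separate two tuples. Since $q_0$ does, one of the tuples is $\mathbf{0}$. The other must then violate every $q_c$, so it makes a literal true in every clause. Giving arbitrary values to its unassigned variables satisfies $F$. □

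EXAMPLE 1. For $F = (v_1 \vee v_2) \wedge (\neg v_1 \vee v_2)$, the three queries are the rectangles

$$[0,0] \times [0,0], \qquad [-1,0] \times [-1,0], \qquad [0,1] \times [-1,0].$$

All of them contain $(0,0)$, and none contains the satisfying assignment $(1,1)$. The sensitivity is 3.

For the unsatisfiable formula $(v_1) \wedge (\neg v_1)$, the queries are $[0,0]$, $[-1,0]$ and $[0,1]$, and the sensitivity is 2. This shows why the anchor is needed: both clause queries separate $-1$ and $1$, and only the anchor rules out that pair. □

### 3.2 Consequences

The corollary that Xiao and Tao draw about privacy follows at once.

COROLLARY 1. *Fix a rational $\epsilon > 0$. Given a schema, a set $Q$ of queries and a rational $\lambda > 0$, it is NP-hard to decide whether the Laplace mechanism violates $\epsilon$-differential privacy. Thus, unless P = NP, its privacy cannot be verified in polynomial time.*

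PROOF. Build $Q$ from $F$ as above, and set $\lambda = (|Q| - \tfrac12)/\epsilon$. By Theorem 1, privacy is violated exactly when $S_{L1}(Q) = |Q|$, that is, exactly when $F$ is satisfiable. □

The largest number of queries satisfied by one tuple is called *convergence* in [10] and *maximum overlap* in [9]. On the instances of Theorem 2 it equals $|Q|$ and is attained at $\mathbf{0}$. So computing the sensitivity exactly stays hard even when the convergence and a tuple attaining it are given.

For queries with a given common tuple, three values per attribute cannot be lowered to two unless P = NP. Over binary domains, flipping every value of the common tuple violates every query that is not always true. The sensitivity is then just the number of such queries.

## 4. QUERIES WITH TWO PREDICATES

The instances in [10] have two equality predicates per query and four values per attribute. This section obtains two equality predicates with only two values. The choice of MAX-CUT follows Smith et al. [9], and we claim no novelty for the encoding of cuts. Complementing a cut is the step that passes from overlap to sensitivity.

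Given a simple graph $G$, take an attribute $A_u$ with domain $\{0,1\}$ for each vertex $u$. For each edge $uv$, let $Q_G$ contain the two queries

$$A_u = 0 \text{ AND } A_v = 1, \qquad\qquad A_u = 1 \text{ AND } A_v = 0.$$

LEMMA 1. *If a largest cut of $G$ has $\mu$ edges, then $S_{L1}(Q_G) = 2\mu$.*

PROOF. A tuple describes a cut. It satisfies one query for each edge of that cut and no others, so it satisfies at most $\mu$ queries. Hence at most $2\mu$ queries separate any two tuples. A tuple describing a largest cut and its complement are separated by both queries of each of the $\mu$ cut edges. Equation 1 gives the claim. □

It is NP-hard to decide, given a simple graph $G$ and an integer $k$, whether $G$ has a cut with at least $k$ edges [5]. By Lemma 1, this is the question of whether $S_{L1}(Q_G) > 2k - 1$. We obtain:

COROLLARY 2. *With the schema part of the input, deciding whether $S_{L1}(Q) > \tau$ is NP-hard even if every attribute is binary and every query consists of two equality predicates.*

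## 5. RELATED WORK

Dwork et al. [4] introduce $L_1$ sensitivity and calibrate Laplace noise to it. The hardness theorem for range count queries and its corollary for privacy are due to Xiao and Tao [10]. Equation 1 is implicit in their arguments.

İnan et al. [7, 8] develop upper bounds on sensitivity, including one based on the largest clique in the intersection graph of the queries. That graph is complete on the instances of Theorem 2. Smith et al. [9] study maximum overlap for a wider class of predicates. They derive its hardness from [10], and also prove NP-completeness by a reduction from MAX-CUT. Theirs is the closest later hardness proof that we know of.

He et al. [6] use 3SAT to show that sensitivity is hard to compute under Blowfish privacy policies. In their reduction the clauses become constraints on the admissible tables. The model considered here has no such constraints.

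Representing a clause by the box of assignments that fail it is a standard idea, explained for instance by Dobler and Rudra [3]. Bringmann and Friedrich [1] apply it to monotone formulas, with boxes that share the origin, to prove that computing the volume of a union of boxes is #P-hard. Our clause queries are a variant of this encoding. What we add is the combination of a middle value, which gives the boxes of an arbitrary CNF formula a common point, with an anchor that forces one of the two tuples onto that point.

## 6. CONCLUSIONS

When the number of attributes is unbounded, the hardness of $L_1$ sensitivity for range count queries follows directly from SAT. Once the anchor has fixed one tuple, changing every answer is the same task as satisfying every clause. The argument concerns exact computation only. A natural next question is how well sensitivity can be approximated when the queries share a common tuple.

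## Appendix: Proof of Theorem 1

Let $a$ and $b$ be the vectors of exact answers on siblings $T$ and $T'$. By the triangle inequality,

$$\frac{f_T(r)}{f_{T'}(r)} = \exp\!\left(\frac{\|r-b\|_1 - \|r-a\|_1}{\lambda}\right) \le \exp\!\left(\frac{\|a-b\|_1}{\lambda}\right),$$

with equality at $r = a$. The largest ratio over all siblings and all $r$ is therefore $\exp(S_{L1}(Q)/\lambda)$. It is at most $e^{\epsilon}$ exactly when $S_{L1}(Q) \le \epsilon\lambda$. □
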